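# ASYMPTOTIC BEHAVIOR OF SELF-ORGANIZING MAPS WITH AN ASYMMETRIC NEIGHBORHOOD FUNCTION

Claude

*Autonomous unpublished manuscript*

We determine what a large one-dimensional Kohonen network learns when its neighborhood function, unimodal and of fixed finite range, has a nonzero first moment. The $N$ initial weights are ordered and have an atomless limit distribution, and the learning parameters become small as $N\to\infty$. The stimuli density is continuous, positive on $(0,1)$ and power-like at the endpoints. Let $t$ be the sum of the learning parameters used. For $t$ of order $N^2$, the weights follow the Hamilton–Jacobi equation of Hammersley's process for longest increasing subsequences. Afterwards they tabulate quantiles of the stimuli while sliding toward one endpoint. After a time exponential in $N$ they form, on a logarithmic scale, a geometric progression whose ratio solves an explicit equation. One formula describes all three stages, uniformly in time, up to $o(N)$ neurons. Every equilibrium of the mean differential equation keeps only a bounded number of neurons away from that endpoint.

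*AMS subject classifications.* Primary 60J05, 60K35; secondary 62L20, 35F21, 92B20.

*Key words and phrases.* Neural networks, stochastic approximation, hydrodynamic limit, Hammersley's process.

**1. Introduction.** Kohonen's self-organizing map [10] represents a probability distribution by the weights of a network of neurons. Each stimulus attracts the nearest weight, called the winner, together with the weights of the winner's neighbors in the network. Almost all of the theory supposes that the neighbors on the two sides are attracted equally. We study what happens when they are not.

Let the neurons be labelled $1,\dots,N$, and let the stimuli $v_0,v_1,\dots$ be independent with distribution $P$ on $[0,1]$. The weights evolve by

$$X_i^{n+1}=X_i^n+\varepsilon_n\gamma_{i-i^*}(v_n-X_i^n),\qquad 1\le i\le N,\tag{1}$$

where $i^*$ is the index of the weight nearest to $v_n$ and $\varepsilon_n\in(0,1)$. The neighborhood function does not depend on $N$ and satisfies

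$$0\le\gamma_{-k}\le\dots\le\gamma_{-1}\le\gamma_0=1\ge\gamma_1\ge\dots\ge\gamma_k\ge0,\qquad \gamma_j=0\ \text{ for }|j|>k.$$

The initial state lies in $F^+=\{0<x_1<\dots<x_N<1\}$. We write

$$m=\sum_j j\gamma_j,\qquad t_n=\sum_{l<n}\varepsilon_l,\qquad G(v)=P([0,v]),\qquad H_n(v)=\#\{i:X_i^n\le v\}.$$

The case $m<0$ is the mirror image of the case $m>0$, so we take $m\ge0$.

For fixed $N$, the ordered phase has been studied by Fort and Pagès [7], Benaïm, Fort and Pagès [4] and Sadeghi [14]; see [5] for a survey. The last two papers derive almost sure convergence from the fact that the mean differential equation (m.d.e.) is cooperative. For symmetric neighborhoods and large $N$, the calculations of Ritter [13] and of Dersch and Tavan [6] give a final density of neurons proportional to a power of the stimuli density.

The concluding section of [14] observes that its convergence theorem does not need symmetry. It also computes final maps for symmetric neighborhoods and finds them insensitive to the value of $\gamma_1>0$. This raises the question of what the algorithm converges to when the symmetry is dropped, and by which route.

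The closest earlier work concerns the ordering phase. Geszti et al. [8] and Aoki and Aoyagi [2] used asymmetry to remove topological defects. In [2] it is found numerically that asymmetry reduces the ordering time from order $N^3$ to order $N^2$, and that it distorts the map. We know of no mathematical description of this distortion.

In this paper we give such a description. Let $m>0$, and assume conditions A.2–A.4 of Section 2: the density is continuous, positive inside the interval and power-like at its ends; the learning parameters are small; and $H_0/N$ tends to a continuous distribution function $u_0$. Then, uniformly in $n$ and $v$,

$$H_n(v)=\min\Big\{\max_{0\le w\le v}\Big[Nu_0(w)+2\sqrt{m\,t_nP([w,v])}\Big],\ \Big(N+\frac{\log v}{\sigma}\Big)_+\Big\}+o(N)\tag{2}$$

in the mean (Theorem 3). Here $\sigma$ is the positive root of equation (7). It depends on $P$ only through the order of vanishing of the density at $0$.

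The first term in (2) is the Hopf–Lax solution of $U_tU_v=mp$, where $p$ is the density. With $mp=1$, this is the equation that governs Hammersley's process [9], as shown by Aldous and Diaconis [1] and Seppäläinen [15]. The second term describes a collapsed map. Its presence means that an arbitrarily small fixed value of $m>0$ prevents the quantization error of the equilibria from tending to zero with growing $N$ (Theorem 1).

The usual comparison with the m.d.e. [11] keeps $N$ fixed, whereas (2) is uniform in time and allows the learning parameter to tend to zero arbitrarily slowly with $N$. The representation of Hammersley's process by increasing paths is not available for (1) either. We use the cooperative structure found in [4, 14] to compare the random weights directly with deterministic barriers. This adapts the method of Barles and Souganidis [3] for monotone schemes. The maximum in their argument is replaced by an exponential sum, a device familiar from balanced allocations [12].

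Section 2 contains the assumptions and the comparison principle. Section 3 treats the m.d.e. and its equilibria. In Section 4 we construct the barriers and prove (2). Section 5 gives examples and concluding remarks.

**2. Barrier formulation of the algorithm.** We shall refer to the following conditions.

- A.1. $P$ has a density $p$ which is continuous on $[0,1]$ and positive on $(0,1)$.
- A.2. $p(v)=v^a(1-v)^bq(v)$, where $a,b\ge0$ and $q$ is continuous and positive on $[0,1]$. We put $\beta=a+1$.
- A.3. The deterministic sequence $(\varepsilon_n)$, which may depend on $N$, has infinite sum. There is $n_0=o(N)$ such that $\sup_{n\ge n_0}\varepsilon_n\to0$ as $N\to\infty$.
- A.4. $X^0\in F^+$ is deterministic, and $H_0/N$ converges uniformly on $[0,1]$ to a continuous function $u_0$.

Condition A.2 implies A.1, and it covers the three densities $1$, $2v$ and $6v(1-v)$ considered in [14]. Under A.4 we have $u_0(0)=0$ and $u_0(1)=1$. We set $p=0$ outside $[0,1]$, and read $y_+^0$ as the indicator of $y>0$.

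REMARK 1. Condition A.3 includes every fixed sequence with $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. It also includes every constant parameter $\varepsilon(N)\to0$. The first $n_0$ steps change $H$ by at most $(2k+1)n_0=o(N)$, and they take time at most $n_0$. By the Markov property we may therefore assume in the proofs that $n_0=0$.

For $x\in\bar F^+$, define the winner by $i^*(v)=1+\#\{l:(x_l+x_{l+1})/2<v\}$. The m.d.e. is $\dot x=h(x)$, where

$$h_i(x)=\int\gamma_{i-i^*(v)}(v-x_i)p(v)\,dv.$$

The algorithm stays in $F^+$. Indeed, no weight crosses the stimulus, and of two weights on the same side of it, the nearer one has the larger or equal coefficient.

A *local configuration* is an increasing real vector $z=(z_j)_{|j|\le k+1}$. Let $\Gamma_z=\gamma_{-j}$ on the cell $\big(\frac{z_{j-1}+z_j}2,\frac{z_j+z_{j+1}}2\big]$ for $|j|\le k$, and $\Gamma_z=0$ elsewhere. The drift of its central point is

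$$D(z)=\int\Gamma_z(v)(v-z_0)p(v)\,dv.$$

LEMMA 1. *Let $x\in\bar F^+$ and $i\le N-k-1$. Suppose that $x_i=z_0$, and that $x_{i+j}\le z_j$ whenever $|j|\le k+1$ and $i+j\ge1$. Then*

$$\gamma_{i-i^*(v)}(v-x_i)\le\Gamma_z(v)(v-z_0)\quad\text{for all }v,$$

*and hence $h_i(x)\le D(z)$. Symmetrically, $h_i(x)\ge D(z)$ if $i\ge k+2$, $x_i=z_0$, and $x_{i+j}\ge z_j$ whenever $|j|\le k+1$ and $i+j\le N$.*

PROOF. The midpoints of $x$ are at most the corresponding midpoints of $z$. If $v>x_i$, at least as many of them separate $v$ from the center in $x$ as in $z$, so $\gamma_{i-i^*}\le\Gamma_z(v)$. If $v<x_i$, then either $\Gamma_z(v)=0$ or at most as many do, so $\gamma_{i-i^*}\ge\Gamma_z(v)$. The last assertion follows by reflection. □

A *profile* is a $C^2$ bijection $U$ of an open interval onto $\mathbb R$, with $U_v>0$. It is to be thought of as a smooth counting function. Let $\varphi$ be its inverse, and let $\partial=U_v^{-1}\,d/dv$ denote differentiation with respect to $s=U(v)$. We write $D_U(v)=D(z)$ for $z_j=\varphi(U(v)+j)$.

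Let $K\ge1$, $1\le M\le N$ and $0<r\le1$. Consider profiles $U(\cdot,t)$, $0\le t\le t^*\le\infty$, whose domains contain $(0,1]$. They form a *lower $K$-barrier* for $(M,r)$ if there are locally Lipschitz functions $\mu(\cdot,t)>0$ and $J(\cdot,t)$ with the following properties.

- B.1. On the whole domain,
$$|\partial\log U_v|\le K,\quad|\partial\log\mu|\le K,\quad\mu\le1,\quad p\le K\mu U_v,\quad|J|\le K\mu,\quad|\partial J|\le K.$$
- B.2. $U(v,t+\varepsilon)\le U(v,t)+\varepsilon J(v,t)$ for $0<v<1$ and $0\le\varepsilon\le\min(1,t^*-t)$.
- B.3. If $0<v\le r$ and $U(v,t)\ge-N/K$, then $\mu\ge e^{-KN}$ and $J+U_vD_U\le-\mu/K$.
- B.4. $U(r,t)\le M-N/K$ and $U_v(r,t)\le e^{KN}$.

Here $\mu$ measures the probability of one cell. For an *upper $K$-barrier*, the domains contain $[0,1]$, B.1 holds, B.2 is reversed, and the last two conditions become:

- B.3′. If $0\le v<1$ and $U(v,t)\le N+N/K$, then $\mu\ge e^{-KN}$ and $J+U_vD_U\ge\mu/K$.
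- B.4′. $U(0,t)\ge N/K$ and $U_v(0,t)\le e^{KN}$.

All these conditions become weaker as $K$ increases.

LEMMA 2. *For every $K$ there are $\bar\varepsilon>0$ and $N_0$, depending only on $K$ and $k$, with the following property. Let $N\ge N_0$, $\sup_n\varepsilon_n\le\bar\varepsilon$ and $X^0\in F^+$. Let $\mathcal T\subset[0,t^*]$ be an interval of length at most $e^{KN}$.*

(i) *Let $U$ be a lower $K$-barrier with $H_0\ge U(\cdot,0)+N/K$ on $(0,r]$, and let $S$ be the first $n$ with $X_M^n>r$. With probability at least $1-e^{-N}$,*
$$H_n\ge U(\cdot,t_n)-1\ \text{ on }(0,r]\quad\text{for all }n<S\text{ with }t_n\in\mathcal T.$$

(ii) *Let $U$ be an upper $K$-barrier with $H_0\le U(\cdot,0)-N/K$ on $[0,1]$. With probability at least $1-e^{-N}$,*
$$H_n\le U(\cdot,t_n)+1\ \text{ on }[0,1]\quad\text{for all }n\text{ with }t_n\in\mathcal T.$$

PROOF. Replacing $v,i,U$ by $1-v,\ N+1-i,\ N-U$ reduces (ii) to (i) with $M=N$ and $r=1$. To prove (i), we choose in this order a small $\eta\in(0,1)$, a large $\lambda\ge6K^2$, a small $\bar\varepsilon$ and a large $N_0$. Constants $C$ depend only on $K$ and $k$. Put

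$$W^n=\mathbf 1_{\{n<S\}}\sum_{i\le M}\exp\lambda\big(U(X_i^n,t_n)-i\big).$$

Condition on $X^n=x$ with $n<S$, and write $\varepsilon=\varepsilon_n$ and $U=U(\cdot,t_n)$. Regard $\mu$ and $J$ as functions of $s=U(v)$. By B.1, the variable $U(v_n)$ has density at most $K\mu(s)$, and $e^{\nu U(v)}$ is convex in $v$ for every $\nu\ge K$. Set

$$s_i=U(x_i),\qquad\alpha_i=s_i-i,\qquad W_i=e^{\lambda\alpha_i},\qquad V_i=\mu(s_i)W_i,\qquad V=\sum_{i\le M}V_i.$$

Let $x'$ be the next state, $s_i'=U(x_i')$, and $W_i'=\exp\lambda(U(x_i',t_{n+1})-i)$. By B.2,

$$W_i'\le e^{-\lambda i}g(s_i'),\qquad g(s)=\exp\lambda(s+\varepsilon J(s)).$$

For small $\bar\varepsilon$ we have $0\le g'(s)\le2\lambda e^{\lambda s}$ and $g(s)\le(1+2K\lambda\varepsilon\mu(s))e^{\lambda s}$. Therefore

$$W_i'-W_i\le2K\lambda\varepsilon V_i+2W_i\big(e^{\lambda(s_i'-s_i)}-1\big)_+.\tag{3}$$

For $i\le M-k-1$, let $\Delta_i$ be the maximum of $\alpha_j-\alpha_i$ over $j\ge1$ with $|j-i|\le k+1$. We distinguish three cases.

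*Case 1: $i\ge M-k$.* Here B.4 gives $V_i\le W_i\le e^{\lambda(k-N/K)}$. On the event $x_M'\le r$, both $x_i$ and $x_i'$ are at most $r$, and they differ by at most $\varepsilon$. By (3), B.4 and the convexity of $e^{\lambda U}$, on this event

$$W_i'-W_i\le C\lambda\varepsilon\,e^{KN}e^{\lambda(k-N/K)}.$$

*Case 2: $i\le M-k-1$ and $\Delta_i\le\eta$.* Put $z_0=x_i$ and $z_j=\varphi(s_i+j+\eta)$ for $j\ne0$. Lemma 1 gives

$$x_i'\le x_i+\varepsilon\zeta/U_v(x_i),\qquad\zeta=\Gamma_z(v_n)(v_n-x_i)U_v(x_i).$$

On $[z_{-k-1},z_{k+1}]$, the functions $U_v$ and $\mu$ are within constant factors of their values at $x_i$. Hence $|\zeta|\le C$ and $\mathbf P(\zeta\neq0)\le C\mu(s_i)$. The shift by $\eta$ moves each midpoint by at most $C\eta/U_v(x_i)$, so

$$E\zeta\le U_vD_U(x_i)+C\eta\mu(s_i).$$

Moreover $U(x_i+\varepsilon\zeta/U_v(x_i))=s_i+\varepsilon\zeta+O(\varepsilon^2|\zeta|)$. Since $g$ is increasing, expanding the exponential gives

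$$EW_i'-W_i\le\lambda\varepsilon W_i\big[J+U_vD_U+C(\eta+\lambda\varepsilon)\mu\big](x_i).$$

Choose $\eta$, and later $\bar\varepsilon$, so that $C(\eta+\lambda\bar\varepsilon)\le1/(2K)$. If $s_i\ge-N/K$, then B.3 bounds the right side by $-\lambda\varepsilon V_i/(2K)$. Otherwise the right side is at most $C\lambda\varepsilon V_i$, and $V_i\le e^{-\lambda N/K}$.

*Case 3: $i\le M-k-1$ and $\Delta:=\Delta_i>\eta$.* Let $j=j(i)$ attain the maximum, and put $L=\Delta+k+1$. Then $W_j=e^{\lambda\Delta}W_i$ and $|s_i+L-s_j|\le2k+2$. By B.1,

$$\mu(s_i+L)\le C\mu(s_j),\qquad V_i\le Ce^{-(\lambda-K)\Delta}V_j\le Ce^{-\lambda\eta/2}V_j.\tag{4}$$

The weight $x_i$ moves to the right only if $x_i<v_n<x_{i+k+1}$. In that case $y=U(v_n)-s_i$ lies in $(0,L)$, and the convexity of $e^{2KU}$ gives $e^{2K(s_i'-s_i)}\le1+\varepsilon e^{2Ky}$. For small $\bar\varepsilon$ we also have $1+\varepsilon e^{2KL}\le e^{2K(\Delta-\eta/2)}$. Thus

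$$e^{\lambda(s_i'-s_i)}-1\le\frac{\lambda\varepsilon}{2K}\,e^{2Ky}\,e^{(\lambda-2K)(\Delta-\eta/2)}.$$

On $(0,L)$ the density of $y$ is at most $K\mu(s_i+L)e^{K(L-y)}$. The integral of $e^{2Ky}$ against it is therefore at most $\mu(s_i+L)e^{2KL}$. Together with (3) and (4), this gives

$$EW_i'-W_i+\frac{\lambda\varepsilon}{2K}V_i\le C\lambda\varepsilon e^{-\lambda\eta/2}V_{j(i)}.$$

Each index occurs as $j(i)$ at most $2k+2$ times. Adding the three cases, we obtain

$$E[W^{n+1}\mid X^0,\dots,X^n]-W^n\le-\lambda\varepsilon\Big(\frac1{2K}-Ce^{-\lambda\eta/2}\Big)V+C\lambda\varepsilon Ne^{\lambda k}e^{KN-\lambda N/K}.$$

Choose $\lambda$ so large that the first term is at most $-\varepsilon V$. By B.3, $V\ge e^{-KN}(W^n-Ne^{-\lambda N/K})$. For large $N$ it follows that

$$E[W^{n+1}\mid X^0,\dots,X^n]\le(1-\varepsilon_ne^{-KN})W^n+\varepsilon_ne^{-4KN}.\tag{5}$$

This also holds when $n\ge S$.

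The initial condition gives $W^0\le Ne^{-\lambda N/K}\le e^{-3KN}$. By (5), $EW^n\le e^{-3KN}$ for all $n$ with $t_n\le t^*$. For $t_n\in\mathcal T$, the sequence $W^n+e^{-4KN}(\sup\mathcal T-t_n)$ is a nonnegative supermartingale with mean at most $2e^{-3KN}$. By the maximal inequality, with probability at least $1-e^{-N}$ we have $W^n<1$ for all these $n$.

Finally, if $W^n<1$ and $n<S$, then $U(X_i^n,t_n)<i$ for all $i\le M$. Let $v\le r$. If $H_n(v)<M$, the choice $i=H_n(v)+1$ gives $U(v,t_n)<H_n(v)+1$. If $H_n(v)\ge M$, the assertion follows from B.4. □

**3. Analysis of the mean differential equation.** Throughout this section we assume A.2 and $m>0$. We first find the geometric progression whose drift vanishes near $0$. Let $[y]$ denote the integer nearest to $y$, and put

$$\Lambda(s)=\int\gamma_{[y]}e^{-sy}\,dy=\frac{\sinh(s/2)}{s/2}\sum_j\gamma_je^{-js}.$$

Let $\Gamma^\rho$ be $\Gamma_z$ for $z_j=e^{\rho j}$. The substitution $y=\cosh(\rho/2)e^{-\rho u}$ gives

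$$I(\rho):=\int\Gamma^\rho(y)(y-1)y^a\,dy=\rho\cosh^\beta(\rho/2)\big[\cosh(\rho/2)\Lambda((\beta+1)\rho)-\Lambda(\beta\rho)\big].\tag{6}$$

LEMMA 3. *The equation*

$$\cosh(\sigma/2)\,\Lambda((\beta+1)\sigma)=\Lambda(\beta\sigma)\tag{7}$$

*has exactly one positive root $\sigma$. Moreover, $I<0$ on $(0,\sigma)$ and $I>0$ on $(\sigma,\infty)$.*

PROOF. By (6), $I(\rho)$ has the sign of

$$\rho^{-1}\log\cosh(\rho/2)+\int_\beta^{\beta+1}(\log\Lambda)'(s\rho)\,ds.$$

This function is strictly increasing, since $\log\cosh$ and $\log\Lambda$ are strictly convex. It tends to $-m/\sum\gamma_j<0$ at $0$. Its limit at infinity is positive, because $\gamma_{[y]}=1$ on $(-1/2,0)$. □

The next lemma shows that flatter profiles drift to the left and steeper ones to the right.

LEMMA 4. *Let $0<\sigma_-<\sigma<\sigma_+$. There are $\eta,c_0>0$ with the following properties.*

(i) *Let $U$ be a profile on $(0,\infty)$, and put $\rho=1/(vU_v)$. Suppose that $\rho\le\sigma_-$ and $|\partial\log\rho|\le\eta$ everywhere, and that $\min(v,\rho)\le\eta$ on $(0,1]$. Then*
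$$U_vD_U\le-c_0\,\rho v^\beta(1-v+\rho)^b\quad\text{on }(0,1].$$

(ii) *Let $U(v)=\mathrm{const}+\sigma_+^{-1}\log(v+d)$ with $d>0$. Then*
$$U_vD_U\ge c_0(v+d)^\beta\quad\text{whenever }v\ge0\text{ and }v+d\le\eta.$$

PROOF. (i) Take any sequence of such profiles, with $\eta\to0$, and any points $v\in(0,1]$. It suffices to show that

$$Q=\frac{D_U(v)}{\rho^2v^{a+2}(1-v+\rho)^b}$$

has a negative limit along a subsequence. Since $(\log\varphi)'=\rho$, the local configuration is $z_j=v\exp\rho(j+o(1))$. We may assume that $v\to v_\infty$, $\rho\to\rho_\infty$ and $\rho/(1-v+\rho)\to\zeta\in[0,1]$.

If $\rho_\infty>0$, then $v\to0$ and $D_U(v)/v^{a+2}\to q(0)I(\rho_\infty)$. This is negative by Lemma 3.

If $\rho_\infty=0$, write the variable of integration as $v(1+\rho y)$. Noting that $\zeta>0$ forces $v_\infty=1$, we get

$$Q\to q(v_\infty)\int y\,\gamma_{[-y]}\,w(y)\,dy,\qquad w(y)=(1-\zeta-\zeta y)_+^b.$$

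The function $w$ is nonincreasing, so $yw(y)\le yw(0)$. For $\zeta<1$ the integral is thus at most $-mw(0)<0$. For $\zeta=1$ it is negative because $w$ vanishes for $y>0$ and is positive for $y<0$.

(ii) Put $\ell=v+d$ and $\theta=d/\ell\in(0,1]$. Then $z_j=\ell(e^{\sigma_+j}-\theta)$. As $\ell\to0$, uniformly in $\theta$,

$$\ell^{-a-2}D_U(v)=q(0)\int\Gamma^{\sigma_+}(y)(y-1)y^aw(y)\,dy+o(1),\qquad w(y)=(1-\theta/y)_+^a.$$

Now $w$ is nondecreasing on $(0,\infty)$, so $(y-1)w(y)\ge(y-1)w(1)$. For $0\le\theta<1$ the integral is at least $w(1)I(\sigma_+)>0$. For $\theta=1$ its integrand is nonnegative and not identically zero. Being continuous in $\theta\in[0,1]$, the integral has a positive lower bound. □

As in [14, Lemma 3], the map $x\mapsto x+h(x)$ is continuous from $\bar F^+$ into itself, so equilibria exist by Brouwer's theorem. The following description does not require their uniqueness.

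THEOREM 1. *Assume A.2 and $m>0$, and let $0<\sigma_-<\sigma<\sigma_+$. There is a constant $C$, independent of $N$, such that every equilibrium $x\in\bar F^+$ satisfies*

$$x_i\le Ce^{-\sigma_-(N-i)}\quad(1\le i\le N),\qquad x_i\ge C^{-1}e^{-\sigma_+(N-i)}\quad(k+2\le i\le N).$$

*In particular, for each $v>0$ the number of weights in $[v,1]$ is bounded uniformly in $N$. The quantization error $\int\min_i|v-x_i|^2P(dv)$ is bounded away from zero.*

PROOF. Let $U(v)=\sigma_-^{-1}\log v+Lv^\kappa$, with $U(0)=-\infty$. Then $1/\rho=\sigma_-^{-1}+\kappa Lv^\kappa$ and $|\partial\log\rho|\le\kappa\sigma_-$. Hence Lemma 4(i) applies if $\kappa$ is small and $L$ is large.

Since $h_N(0)>0$, we have $x\ne0$. Let $i$ maximize $U(x_i)-i$. Then $x_{i+j}\le\varphi(U(x_i)+j)$ for all admissible $j$. If $i\le N-k-1$, Lemma 1 would give $h_i(x)\le D_U(x_i)<0$. Therefore the maximum is at most $U(1)-N+k$, which proves the upper bound.

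For the lower bound, take $U(v)=k+1+\sigma_+^{-1}\log(1+v/d)$ with $d=\eta e^{-\sigma_+N}$. Suppose that $i-U(x_i)$ has a positive maximum, attained at $i$. Then $i\ge k+2$, and $U(x_i)<N$ implies $x_i+d\le\eta$. Lemmas 1 and 4(ii) give $h_i(x)>0$, a contradiction. Thus $x_i\ge d(e^{\sigma_+(i-k-1)}-1)$ for all $i$.

The last assertions follow from the upper bound and the positivity of $p$ on $(0,1)$. □

**4. Asymptotic behavior of large networks.** We now return to the stochastic algorithm and assume A.3 and A.4. The step $n=n(N)$ is deterministic, all limits are taken as $N\to\infty$, and $o_P$ refers to convergence in probability.

We use a space scale $\omega$ and the time scale $\tau=N^2/G(\omega)$, in two situations.

- (a) A.1 holds and $\omega=1$. We put $\pi=p$ and $f=u_0$.
- (b) A.2 holds, $\omega\to0$, and $\log(1/\omega)=O(N)$. We put $\pi(\xi)=\beta\xi^a$ and $f=0$.

In both situations the rescaled density $p_N(\xi)=\omega p(\omega\xi)/G(\omega)$ converges to $\pi$, uniformly on compact subsets of $[0,1]$ or $[0,\infty)$, respectively. Also $p_N\le C(1+|\xi|)^a$, where we take $a=0$ in (a). Let $\Pi(\xi)=\int_0^\xi\pi$ and

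$$\bar u(\xi,t)=\max_{0\le w\le\xi}\Big\{f(w)+2\sqrt{mt\,(\Pi(\xi)-\Pi(w))}\Big\}.$$

LEMMA 5. *Let $m\ge0$, $R>0$ and $0<c\le1$, with $R\le1$ in (a). Let $u$ be smooth on $[0,R]\times[0,T']$, with $u_\xi>0$. Extend it smoothly to $\mathbb R\times[0,T']$ so that $u_\xi$ is positive and equals $1$ for large $|\xi|$. Put $U(v,t)=Nu(v/\omega,t/\tau)$. Then there is $K$ such that, for all large $N$:*

(i) *if $u_tu_\xi<m\pi$ on $[0,R]\times[0,T']$, $u(0,\cdot)<0$ and $u(R,\cdot)<c$, then $U$ is a lower $K$-barrier for $(\lfloor cN\rfloor,R\omega)$;*

(ii) *if $u_tu_\xi>m\pi$ on $[0,R]\times[0,T']$, $u(0,\cdot)>0$ and $u(R,\cdot)>1$, then $U$ is an upper $K$-barrier.*

PROOF. With $\xi=v/\omega$, take

$$\mu=\min\{1,(N/\tau)(1+|\xi|)^a\},\qquad J=U_t\pm CN/\tau^2,$$

with the plus sign in (i). We have $\partial=(Nu_\xi)^{-1}d/d\xi$, $U_t=(N/\tau)u_t$, and $p/U_v=(N/\tau)p_N/u_\xi$. Also $p/U_v\le C/N$, and $\tau$ and $1/\omega$ grow at most exponentially in $N$. This gives B.1, B.2, the bound $\mu\ge e^{-KN}$, and B.4 or B.4′.

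The local configuration is $z_j=v+(j+O(1/N))/U_v$, and $\int y\gamma_{[-y]}dy=-m$. Therefore

$$J+U_vD_U=\frac N\tau\Big(u_t-\frac{m\pi(\xi)}{u_\xi}+o(1)\Big),\tag{8}$$

uniformly for $\xi\in[0,R]$ bounded away from $0$ and, in (a), from $1$. Near $\xi=0$, the absence of stimuli below $0$ only removes negative contributions to $D_U$, so (8) holds there with $\ge$. In (a), it holds near $\xi=1$ with $\le$ for the same reason.

For large $K$, the region in B.3 stays away from $\xi=0$, and the region in B.3′ stays below $\xi=R$. On $[0,R]$ we have $\mu\le CN/\tau$. Hence (8) gives B.3 or B.3′. □

LEMMA 6. *Let $m\ge0$, $t_n/\tau\to T\in[0,\infty)$ and $\xi_0>0$, with $\xi_0<1$ in (a).*

(i) *We have $H_n(\omega\xi_0)/N\le\bar u(\xi_0,T)+o_P(1)$.*

(ii) *Let $0<c\le1$, $M=\lfloor cN\rfloor$ and $R>\xi_0$, with $R<1$ in (a). For every $\delta_0>0$,*
$$\mathbf P\Big(H_n(\omega\xi_0)/N<\min\{c,\bar u(\xi_0,T)\}-\delta_0\ \text{ and }\ X^l_M\le R\omega\text{ for all }l\le n\Big)\to0.$$
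*In situation (b), this holds uniformly over all $X^0\in F^+$.*

PROOF. We apply Lemmas 2 and 5 with $T'=T+1$. Let $\delta>0$ be small.

(i) Write $\bar u(\xi,t)=g_0(\Pi(\xi),t)$, where

$$g_0(y,t)=\max_{0\le z\le y}\big\{f(\Pi^{-1}(z))+2\sqrt{mt(y-z)}\big\}.$$

In (a), extend $f\circ\Pi^{-1}$ by $1$ for $z>1$. The function $g_0$ is continuous on $[0,\infty)^2$. By the Cauchy–Schwarz inequality,

$$g_0(y+y',t+t')\ge g_0(y,t)+2\sqrt{my't'}\qquad(y',t'\ge0).$$

Let $g(y,t)$ be the average of $g_0(y+y',t+t')$ against a smooth probability density supported in $(0,\delta)^2$. Then $g\ge g_0$, and $g$ satisfies the same inequality. Differentiating gives $y'g_y+t'g_t\ge2\sqrt{my't'}$ for all $y',t'\ge0$. Hence $g_y,g_t\ge0$ and $g_yg_t\ge m$.

Take $R=1$ in (a) and $R=1/\delta$ in (b). Choose a smooth $Y$ on $[0,R]$ with $Y(0)=0$ and $\pi\le Y'\le\pi+\delta/R$, and put

$$u(\xi,t)=g(Y(\xi),t)+\delta(1+\xi+t).$$

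Then $u_tu_\xi\ge m\pi+\delta^2$, $u(\xi,t)\ge f(\xi)+\delta$ and $u(R,t)\ge1+\delta$. So $U$ is an upper barrier. The initial condition of Lemma 2 follows from A.4; in (b), use $H_0(R\omega)=o(N)$. Since $u(\xi_0,T)\to\bar u(\xi_0,T)$ as $\delta\to0$, assertion (i) follows.

(ii) Fix $w\in[0,\xi_0)$, and choose smooth nondecreasing functions $Y,\chi,\Theta$ such that:

- $Y(0)=0$, the derivative $Y'$ has compact support in $(w,\xi_0)$, $Y'\le\pi$, and $Y(\xi_0)\ge\Pi(\xi_0)-\Pi(w)-\delta$;
- $\chi=0$ on $(-\infty,\delta]$ and $\chi=1$ on $[2\delta,\infty)$;
- $\Theta'\le1$ and $\min(z,c)-\delta\le\Theta(z)\le\min(z,c)$.

Put $\alpha(y)=\int_0^y\chi(z)\,dz/(2\sqrt z)$. Then $2\alpha\alpha'\le1$ and $\sqrt y-\sqrt{2\delta}\le\alpha(y)\le\sqrt y$. Define

$$u^0=f(w)\chi(2Y(\xi))+2\sqrt m\,\alpha(Y(\xi))\alpha(t),\qquad u=(1-\delta)\Theta(u^0)-2\delta+\eta(\xi-t),$$

where $0<\eta\le\delta/R$.

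Since $\chi'(2Y)\alpha(Y)=0$, we have $u^0_tu^0_\xi\le mY'\le m\pi$. Where $u_t^0=0$, we have $u_tu_\xi<0$. Where $u^0_t>0$, we have $Y>\delta$, so $m\pi$ is bounded below there by a positive constant, and

$$u_tu_\xi\le(1-\delta)^2m\pi+C\eta<m\pi$$

for small $\eta$. Further, $u\le\min(u^0,c)-\delta$. This gives $u(0,t)\le-\delta$, $u(R,t)\le c-\delta$ and $u(\xi,0)\le f(\xi)-\delta$.

Thus $U$ is a lower barrier which satisfies the initial condition of Lemma 2. In (b) it does so for every initial state, since $f=0$. As $\delta,\eta\to0$,

$$u(\xi_0,T)\to\min\big\{c,\ f(w)+2\sqrt{mT(\Pi(\xi_0)-\Pi(w))}\big\}.$$

Taking the supremum over $w$ proves (ii). □

We can now describe the first stage. It needs no assumption on the behavior of $p$ at the endpoints beyond continuity.

THEOREM 2. *Assume A.1, A.3, A.4 and $m\ge0$. If $t_n/N^2\to T\in[0,\infty)$, then $H_n(v)/N$ converges in probability, uniformly in $v\in[0,1]$, to*

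$$\min\Big\{1,\ \max_{0\le w\le v}\Big[u_0(w)+2\sqrt{mT\,P([w,v])}\Big]\Big\}.\tag{9}$$

PROOF. The function (9) is continuous and runs from $0$ to $1$, and $H_n$ is monotone. It therefore suffices to prove convergence at each $\xi_0\in(0,1)$. The upper bound follows from Lemma 6(i) in situation (a).

For the lower bound, choose a smooth $\tilde f$ with $\tilde f'>0$ and $u_0-2\delta\le\tilde f\le u_0-\delta$. The function $u=\tilde f(\xi)-\delta t/(T+1)$ satisfies Lemma 5(i) with $R=c=1$ and $T'=T+1$. By Lemma 2, with probability tending to one,

$$H_l\ge N(u_0-3\delta)-1\quad\text{for all }l\le n.$$

Now take $R\in(\xi_0,1)$ with $u_0(R)\ge1-\delta$, and $c=1-5\delta$. On this event, $X^l_{\lfloor cN\rfloor}\le R$ for all $l\le n$. Apply Lemma 6(ii) and let $\delta\to0$. □

Later times require barriers which follow the weights through exponentially many scales.

LEMMA 7. *Assume A.2–A.4 and $m>0$. Fix a small $\delta>0$ and $0<\sigma_-<\sigma<\sigma_+$. There is $L\ge1$ such that, for every sequence $n(N)$ and every constant $C_1>0$, the following hold with probability tending to one.*

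(i) *$H_l(v)\ge(1-4\delta)N+\sigma_-^{-1}\log v$ whenever $t_lG(v)\ge LN^2$ and $t_n-e^{C_1N}\le t_l\le t_n$.*

(ii) *$H_n(v)\le2\delta N+(N+\sigma_+^{-1}\log v)_+$ whenever $t_nG(v)\ge1$.*

PROOF. Both barriers are defined for all $t\ge0$ and contain a large constant $B$. The constants $C$ below do not depend on $B$, $N$ or $t$.

(i) Take $\eta$ from Lemma 4, and $\kappa\in(0,1)$ with $\kappa\beta\sigma_-\le\eta$. Choose $v_1<v_2<1$ with $u_0(v_1)>1-\delta$. Let $g$ be smooth and nonincreasing on $(0,\infty)$, with

$$0\le g(v)\le v^{-\kappa\beta},\qquad g(v)=v^{-\kappa\beta}\text{ on }(0,v_1],\qquad g=0\text{ on }[v_2,\infty).$$

Put $\Psi(y)=2y/(1+y)$ and $\theta(t)=(1+t/(BN^2))^{-\kappa}$, and define

$$U(v,t)=(1-3\delta)N+\delta Nv^\kappa+\sigma_-^{-1}\log v-N\Psi(\theta(t)g(v)).$$

We show that $U$ is a lower barrier for $(N,1)$. Write $y=\theta v^{-\kappa\beta}$. We have

$$1/\rho=vU_v=\sigma_-^{-1}+\kappa\delta Nv^\kappa+N\Psi'(\theta g)\,\theta v|g'|.\tag{10}$$

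For $v\le v_1$, the last term equals $\kappa\beta N\cdot2y/(1+y)^2$, and for $v\ge v_2$ it vanishes. In both ranges, each nonzero term of (10) has logarithmic derivative at most $\kappa\beta$ in absolute value, with respect to $\log v$. Since $\partial=\rho v\,d/dv$, it follows that $|\partial\log\rho|\le\kappa\beta\sigma_-\le\eta$ there. On $[v_1,v_2]$, both $\rho$ and $\partial\log\rho$ are $O(1/N)$.

By (10), for large $N$ we also have $\min(v,\rho)\le\eta$ and $\rho\ge1/(CN)$ on $(0,1]$. In particular, Lemma 4(i) applies. Take

$$\mu=\min\big\{1,\ \rho v^\beta(|1-v|+\rho)^b(1+y)^{1/\kappa}\big\}.$$

Each factor has bounded logarithmic derivative $\partial\log$. For the factor $|1-v|+\rho$, this follows from $\rho v\le\rho+\sigma_-|1-v|$. Also $\partial\log U_v=-\partial\log\rho-\rho$ is bounded, and $p/U_v=p\rho v\le C\mu$.

The derivative $U_t$ vanishes for $v\ge v_2$. For $v<v_2$,

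$$U_t\le\frac{N}{BN^2+t}=\frac{y^{1/\kappa}v^\beta}{BN}\le\frac CB\,\mu.$$

The quantity $N/(BN^2+t)$ decreases in $t$. Hence B.1 and B.2 hold with $J=C\mu/B$.

Suppose that $v\le1$ and $U\ge-\delta N$. Then $\log v\ge-\sigma_-N$ and $\theta g<1$, so $y\le v_1^{-\kappa\beta}$. Consequently

$$e^{-CN}\le\mu\le C\rho v^\beta(1-v+\rho)^b.$$

Lemma 4(i) now gives B.3, provided $B$ is large. Condition B.4 holds since $U(1,t)=(1-2\delta)N$ and $U_v(1,t)\le CN$.

At time $0$ we have $U\le-2\delta N$ on $(0,v_1]$. On $[v_1,1]$ we have $U\le(1-2\delta)N\le H_0-\delta N$. So Lemma 2 applies with a fixed $K\ge C_1$.

Finally, $G(v)\le Cv^\beta$. If $L$ is large and $tG(v)\ge LN^2$, then

$$\Psi(\theta g)\le2y\le2\big(BN^2/(tv^\beta)\big)^\kappa\le\delta/2.$$

This proves (i).

(ii) Put $d_1(t)=(1+t/B)^{-1/\beta}$ and $d(t)=e^{-\sigma_+N}+d_1(t)$. On $v>-d(t)$ define

$$U(v,t)=(1+\delta)N+\sigma_+^{-1}\log(v+d(t)),\qquad\mu=\min\{1,(v+d)^\beta\},\qquad J=-\frac{\mu}{\sigma_+\beta B}.$$

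Here $\partial=\sigma_+(v+d)\,d/dv$, and B.1 follows at once. For $v\ge0$ we have $|U_t|\le d_1^\beta/(\sigma_+\beta B)$, where $d_1^\beta\le\mu$ and $d_1$ is decreasing. This gives the reverse of B.2. Condition B.4′ holds because $d\ge e^{-\sigma_+N}$.

If $v\ge0$ and $U\le(1+\delta/2)N$, then $e^{-\sigma_+N}\le v+d\le e^{-\sigma_+\delta N/2}$. Lemma 4(ii) gives B.3′ for large $B$. Since $d(0)\ge1$, we have $U(\cdot,0)\ge(1+\delta)N$ on $[0,1]$, and Lemma 2(ii) applies.

If $t_nG(v)\ge1$, then $d_1(t_n)\le CB^{1/\beta}v$. Hence

$$U(v,t_n)\le\delta N+(N+\sigma_+^{-1}\log v)_++O(1),$$

which proves (ii). □

We are ready for the main result. Set

$$\Phi_N(v,t)=\max_{0\le w\le v}\Big[Nu_0(w)+2\sqrt{mt\,P([w,v])}\Big],\qquad E_N(v)=\big(N+\sigma^{-1}\log v\big)_+.$$

THEOREM 3. *Assume A.2–A.4 and $m>0$, and let $\sigma$ be the positive root of (7). Then*

$$\lim_{N\to\infty}\ \sup_{n\ge0}\ \frac1N\,E\sup_{0<v\le1}\big|H_n(v)-\min\{\Phi_N(v,t_n),E_N(v)\}\big|=0.$$

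PROOF. The difference is at most $N$. It therefore suffices to prove convergence in probability along an arbitrary sequence $n(N)$, and we may pass to subsequences.

Suppose first that $t_n/N^2\to T<\infty$. For $v\ge\delta$ we have $E_N(v)=N-O(1)$. For $v\le\delta$,

$$\Phi_N(v,t_n)/N\le u_0(\delta)+2\sqrt{mTG(\delta)}+o(1),$$

which is small with $\delta$. So $\min\{\Phi_N,E_N\}=\min\{\Phi_N,N\}+o(N)$ uniformly, and Theorem 2 applies.

Now suppose that $t_n/N^2\to\infty$. Put $\tau=t_n$ and define $\omega$ by $G(\omega)=N^2/\tau$. Then $\omega\to0$ and $G(\xi\omega)/G(\omega)\to\xi^\beta$. We may assume that $E_N(\omega)/N\to c\in[0,1]$.

Given $\delta$, we always choose $\sigma_\pm$ so close to $\sigma$ that $(N+\sigma_\pm^{-1}\log v)_+$ is within $\delta N$ of $E_N(v)$ for all $v\in(0,1]$. By Lemma 7 there is $\xi_1=\xi_1(\delta)$ such that, with probability tending to one,

$$|H_n-E_N|\le5\delta N\quad\text{on }[\xi_1\omega,1].$$

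After enlarging $\xi_1$, we also have $\Phi_N\ge2\sqrt{m\tau G}\ge N\ge E_N$ on this interval. It remains to treat $(0,\xi_1\omega]$.

For each fixed $\xi>0$ we have $u_0(\xi\omega)\to0$, and so

$$\frac1N\min\{\Phi_N(\xi\omega,\tau),E_N(\xi\omega)\}\to\min\{2\sqrt{m\xi^\beta},\,c\}.\tag{11}$$

All the functions involved are nonnegative and monotone in $\xi$, and the limit is continuous and vanishes at $0$. Hence it suffices to show that $H_n(\xi\omega)/N$ tends in probability to the right side of (11) for each $\xi>0$.

Lemma 7(ii), applied at $\max(\xi,1)\omega$ with arbitrary $\delta$, gives $H_n(\xi\omega)/N\le c+o_P(1)$. This settles the case $c=0$. If $c>0$, then $\omega\ge e^{-\sigma N}$ for large $N$, and $\tau\le e^{C_1N}$ for some $C_1$. We are thus in situation (b), and Lemma 6(i) gives the upper bound $2\sqrt{m\xi^\beta}$.

For the lower bound, fix $\delta<c/6$. Let $n_1$ be the first step with $t_{n_1}\ge\delta\tau$. Choose $R>\xi$ with $\delta R^\beta>L$, where $L$ is the constant of Lemma 7. By Lemma 7(i), with probability tending to one,

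$$H_l(R\omega)\ge(c-6\delta)N\quad\text{for }n_1\le l\le n.$$

Restart the algorithm at step $n_1$ and apply Lemma 6(ii), with $T=1-\delta$ and $c-6\delta$ in place of $c$. This gives

$$H_n(\xi\omega)/N\ge\min\big\{c-6\delta,\ 2\sqrt{m(1-\delta)\xi^\beta}\big\}-o_P(1).$$

Letting $\delta\to0$ completes the proof. □

In terms of individual weights, the later stages read as follows.

COROLLARY 1. *Assume A.2–A.4 and $m>0$. Suppose that*

$$t_n/N^2\to\infty,\qquad\frac{\log t_n}{\beta\sigma N}\to\nu\in[0,\infty],$$

*and put $c=(1-\nu)_+$. For each $\delta>0$, uniformly in the indicated ranges,*

$$G(X_i^n)=\frac{(i+o_P(N))^2}{4mt_n}\quad\text{for }i\le(c-\delta)N,$$

$$\log X_i^n=-\sigma(N-i)+o_P(N)\quad\text{for }i\ge(c+\delta)N.$$

*Moreover, $H_n$ is uniformly within $o_P(N)$ of the counting function of an equilibrium if and only if $\nu\ge1$.*

PROOF. Let $Z(v)=2\sqrt{mt_nG(v)}$. We have $Z\le\Phi_N\le Z+Nu_0$, and $u_0=o(1)$ on the set where $Z\le N$. Theorem 3 thus gives

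$$H_n=\min\{Z,E_N\}+o_P(N).$$

With $G(\omega)=N^2/t_n$, we have $E_N(\omega)/N\to c$. Where $E_N\ge(c+\delta/2)N$, the ratio $v/\omega$ is exponentially large, so $Z>N$. Where $E_N\le(c-\delta/2)N$, this ratio is exponentially small, so $Z=o(N)$. Taking $v=X_i^n$, for which $H_n(v)=i$, gives the two formulas.

By Theorem 1, the counting function of every equilibrium is $E_N+o(N)$, uniformly. If $c=0$, then $\min\{Z,E_N\}=E_N+o(N)$ uniformly. If $c>0$, the two differ by $(c+o(1))N$ at the point where $t_nG(v)=1$. □

**5. Conclusion.** Under A.2–A.4, a large ordered network with $m>0$ passes through three stages.

The first stage takes place on the time scale $N^2$ and depends on the neighborhood function only through $m$. By Theorem 2, a network with $m=0$ does not move macroscopically on this scale. As an example, let $u_0=G$, which is the case when the initial weights are a sorted sample of stimuli. Then (9) is the minimum of $1$ and

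$$\begin{cases}2\sqrt{mTG(v)},&G(v)\le mT,\\[2pt] G(v)+mT,&G(v)\ge mT.\end{cases}$$

At $t_n\sim N^2/(2m)$ this gives $G(X_i^n)\approx i^2/(2N^2)$. The map is then a table of quantiles of the lower half of $P$, whatever the density.

In the second stage the initial state is forgotten, and neuron $i$ lies near the quantile of order $i^2/(4mt_n)$. The count $2\sqrt{mt_nG(v)}$ is the asymptotic length of a longest increasing subsequence among $mt_nG(v)$ random points. The density of neurons is proportional to $p/\sqrt G$, so it is not determined by the local value of $p$ as in a magnification law.

In the third stage the equilibrium profile spreads from the last neuron toward the first. It has absorbed about $(\log t_n)/(\beta\sigma)$ neurons by time $t_n$, and it is complete when $t_n=e^{\beta\sigma N+o(N)}$. For $\varepsilon_n=1/(n+2)$, this takes a number of stimuli that is doubly exponential in $N$.

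The final map can be found exactly in the simplest case, where $p=1$ and each stimulus moves the winner and its right neighbor equally. Then $e^\sigma=1+\sqrt2$. With $x_{N+1}:=2-x_N$, the equilibrium equations for $3\le i\le N$ are

$$3x_i=x_{i-2}+x_{i-1}+x_{i+1}.$$

Their characteristic roots are $1$ and $1\pm\sqrt2$. Theorem 1 gives $x_1,x_2,x_3\to0$, so only the root $1+\sqrt2$ survives in the limit, and

$$x_{N-j}\to(2-\sqrt2)(\sqrt2-1)^j\quad\text{for each fixed }j.$$

However large the network, its three largest final weights are close to $0.586$, $0.243$ and $0.101$. All the others lie below them.

We have not treated the ordering phase, balanced neighborhoods ($m=0$) beyond the time scale $N^2$, or learning parameters that stay bounded away from zero as $N$ grows. In the last case, the connection with Hammersley's process suggests asking whether (9) persists with another constant in place of $m$.
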